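\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amssymb,amsmath,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OFF}{\mathrm{OFF}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{A Regret Formula for Reoptimization in\\ Contextual Bandits with Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the regret of re-optimization for contextual bandits with knapsacks.
Customers arrive from a known distribution, each assignment uses known amounts of $K$ resources, and rewards must be learned.
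In each of $T$ periods, a learner re-solves the fluid linear program, possibly with errors.
Let $G_T$ be the expected sum of these errors, and let $H_n$ be the gap between the fluid value and the expected hindsight optimum for $n$ customers.
We prove that, with a centered capacity update, the regret of every learner on every bounded instance is
\[
G_T+\sum_{n\ge1}\Big(\frac{T}{T+n}\Big)^2\frac{H_n}{n},
\]
up to a factor arbitrarily close to one and an additive $O(K\ln T)$.
No non-degeneracy, uniqueness or smoothness is assumed.
The formula also gives the regret against the hindsight optimum.
We further prove that $H_n\le 84K$ for bilinear rewards and any log-concave customer distribution.
With known rewards, re-solving then has $O(K\ln T)$ regret for every bill of materials, whatever the number of products and features.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A platform that sells advertising slots or dispatches vehicles has to spread a fixed supply over a long stream of requests.
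A common way to do this is to re-solve.
The platform divides its remaining capacity by the remaining time, solves a linear program (LP) for that rate, and follows the solution until the next update.
When the value of a match is unknown, it puts estimates into the LP and improves them as rewards arrive.

Such a policy loses revenue in two ways.
Its estimates are wrong, and random consumption moves the capacity rate away from its ideal value.
The two effects are linked, because a wrong plan changes the randomness of consumption and a displaced rate changes the next plan.

\citet{Xu} studies this interaction for contextual bandits with knapsacks (CBwK) with finitely many customer types, bilinear rewards and known consumption.
That paper gives an $O(\ln^3T)$ bound for re-solving with upper confidence bounds (UCB), provided that the LP has a unique dual solution with strictly positive resource prices.
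It leaves open how to remove this assumption, and how to treat nonlinear or nonparametric rewards.
Both questions are part of a broader one, which arises even when rewards are known: \emph{how much does re-solving lose on a given instance?}
Depending on the instance, the known answers are constant, logarithmic or a power of $T$, and each has its own assumptions and proof.

We make two contributions.
First, we answer this question for all bounded instances with capacities proportional to $T$ (Theorem~\ref{thm:main}).
The regret is the sum of the learner's pseudo regret $G_T$ and the quantity
\begin{equation}
\label{eq:H}
\HH_T=\sum_{n\ge1}\Big(\frac{T}{T+n}\Big)^2\frac{H_n}{n},
\end{equation}
where $H_n$ is the expected amount by which a clairvoyant with $n$ customers falls short of the LP.
The relative error is arbitrarily small, and the additive error is $O(K\ln T)$.
Apart from the chosen accuracy, the constant in this error depends only on the largest ratio $L$ of one assignment's consumption to the capacity per period.
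Since $\HH_T$ involves only offline problems, the costs of learning and of pacing separate.
The two-sided formula holds for a capacity update that keeps the rate a martingale.
For the update that also carries planned slack forward, we prove the upper bound with additive error $O(K\ln^2T)$.

Second, we give a condition on the customers under which pacing is always cheap (Theorem~\ref{thm:lc}).
If customer features are log-concave, rewards are convex in the features, and consumption depends only on the product, then $H_n\le84K$.
Both updates then have regret $O(G_T+K\ln T)$, with no condition on the LP.
Table~\ref{tab:lit} compares these results with earlier analyses of re-solving.

\begin{table}[htbp]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
\textbf{Reference}&\textbf{Customers, rewards}&\textbf{Condition}&\textbf{Total regret}\\
\midrule
\citet{JK}&finite, known&non-degenerate LP&$O(1)$\\
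\citet{BW}&finite, known&a degenerate example&$\Omega(\sqrt T)$ $^*$\\
\citet{Bray}&continuous, observed&non-degeneracy, growth&$O(\ln T)$ $^*$\\
\citet{CW}&continuous, observed&gap-free reward densities&$O(\ln^2T)$ $^*$\\
\citet{Xu}&finite, UCB&unique positive dual&$O(\ln^3T)$\\
\addlinespace
\textbf{Theorem~\ref{thm:main}}&arbitrary, any learner&none&$(1\pm\eta)(G_T+\HH_T)\pm O_\eta(K\ln T)$\\
\textbf{Theorem~\ref{thm:lc}}&log-concave, any learner&convex rewards&$O(G_T+K\ln T)$\\
\bottomrule
\end{tabular}
\caption{Regret of re-solving. A star marks the hindsight benchmark; the other rows use the LP benchmark. Theorem~\ref{thm:main} has a version for each.}
\label{tab:lit}
\end{table}

\section{Literature Review}

\subsection{Bandits with Knapsacks}
\citet{BKS} introduced bandits with knapsacks, and \citet{AD} obtained $\widetilde O(\sqrt T)$ regret with linear contexts.
Logarithmic rates are known with few resources or under conditions on the optimal LP solution \citep{FJ,Wu,SS,VBG,Chen24}.
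We take from \citet{Xu} the model with known consumption and the division of regret into a pseudo regret and a capacity deviation.
There the deviation is controlled by stopping when the rate leaves a region in which the LP solution is stable.
We compute its cost without such a region.

\subsection{Re-Solving in Revenue Management}
\citet{JK} proved constant loss for frequent re-solving on non-degenerate instances.
Our centered update is in the spirit of the self-adjusting control of \citet{Jasin}.
Under degeneracy, re-solving can lose $\Omega(\sqrt T)$ against the hindsight optimum, while modified policies lose $O(1)$ \citep{AG,BW,VBG}.
With continuous rewards, logarithmic bounds hold under regularity conditions \citep{Lueker,LY,BBP,Bray}.
\citet{JMZ}, \citet{BKK} and \citet{Zhang} design other policies for classes of degenerate instances, and the last two show that polynomial rates occur.

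The closest work is \citet{CW}, who ask when re-solving itself performs well without non-degeneracy.
They prove upper bounds for two classes of accept-or-reject problems and identify dual uniqueness as a key property.
Our formula is two-sided on each instance, has the sharp leading constant, and allows many products and arbitrary learning errors.
A sum of offline gaps over horizons also appears in \citet{CKKZ}, for a simulation-based matching policy.

\subsection{Techniques}
We use Lindeberg replacement in a soft minimum, as in \citet{Chat}.
The two facts in Lemma~\ref{lem:soft}(iii) are the shrinking argument of \citet{BK} and the annealing bound of \citet{KV}.
The idea that log-concavity gives a variance inequality for a transport dual is due to \citet{DM}.
Turning such an inequality into a fast rate is standard in learning theory \citep{vE}.
The step that connects these tools to re-solving is Proposition~\ref{prop:match}.

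\subsection{Paper Organization}
The model is in \S\ref{sec:model}, and the algorithm and benchmarks are in \S\ref{sec:policy}.
In \S\ref{sec:dev} we compute the cost of the capacity deviation in one period.
We sum these costs in \S\ref{sec:regret}.
In \S\ref{sec:app} we apply the formula to finite and log-concave populations, and \S\ref{sec:con} concludes.
The lemmas are proved in the appendix.

\section{Model}
\label{sec:model}

There are $T\ge2$ periods, $K\ge1$ resources and products $j=0,1,\ldots,J$.
In period $t$, a customer $X_t$ is drawn independently from a known distribution $\lambda$ on an arbitrary measurable space.
The decision maker sees $X_t$ and assigns a product.

Assigning product $j$ to customer $x$ uses a known vector $a(x,j)\in\R_+^K$ of resources.
It earns an unknown mean reward $r(x,j)\in[-1,1]$, plus noise with conditional mean zero.
Both functions are measurable and otherwise arbitrary.
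Product $0$ is rejection, with $r(x,0)=0$ and $a(x,0)=0$.

Total consumption must not exceed $Tb$ on any sample path, where $b>0$.
We choose units so that
\[
b=(1,\ldots,1),\qquad\text{and we assume } a(x,j)\in[0,L]^K\text{ for some }L\ge1.
\]

\subsection{Summary of notation}
\begin{itemize}
\item A \emph{plan} $\nu$ assigns product $j$ to customer $x$ with probability $\nu(j\mid x)$. Its expected reward and consumption in one period are $r(\nu)$ and $a(\nu)$.
\item $R(\beta)=\max\{r(\nu):a(\nu)\le\beta\}$ is the value of the fluid LP with capacity rate $\beta\ge0$.
\item $\phi_p(x)=\max_j\{r(x,j)-p\cdot a(x,j)\}\in[0,1]$ is the surplus at prices $p\ge0$. It is convex in $p$, and $\bar\phi(p)=\E\phi_p(X)$.
\item $D_\beta(p)=p\cdot\beta+\bar\phi(p)$ is the dual objective.
\item $P=\{p\in\R_+^K:\|p\|_1\le2\}$ and $f(\beta)=\min_PD_\beta$. The function $f$ is concave.
\item $\zeta(p)=\phi_p(X)-\bar\phi(p)$ is the \emph{noise} of a customer $X$. Its independent copies are $\zeta_1,\zeta_2,\ldots$.
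\item For a function $F$ on $P$, $\min F$ is taken over $P$, and $\osc F=\max F-\min F$. Thus $\osc\zeta\le2$.
\item $C$ is an absolute constant that may change from line to line. The constants in $O(\eta)$ and $O(\eta^2)$ are also absolute. In statements about a fixed instance as $T\to\infty$, $O(\cdot)$ may depend on the instance.
\end{itemize}

\section{Policy and Benchmarks}
\label{sec:policy}

\subsection{Summary of main ideas}
The LP value in period $t$ is essentially the minimum of $D_{b_t}$, where $b_t$ is the current capacity rate.
This function is $D_b$ plus a linear noise created by past consumption.
The hindsight optimum per customer is the minimum of $D_b+\frac1n\sum_{i\le n}\zeta_i$.
This is the same function with a nonlinear noise that does not depend on any policy.

When consumption is known, one step of the first noise and one step of the second differ, up to sign and a constant, by a centered reduced cost.
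Reduced costs are nonnegative, so their variance is controlled by their mean, and their mean is small at nearly optimal prices.
The two noises therefore have almost the same variance at the prices that matter.
We exchange one for the other step by step.
The result is that period $t$ loses as much as a hindsight problem with about $T(T-t)/t$ customers loses per customer.

\subsection{The re-solving algorithm}
Start from $b_1=b$. In each period $t=1,\ldots,T$:
\begin{enumerate}
\item The \emph{learner} uses the past to choose any plan $\nu_t$ with $a(\nu_t)\le b_t$.
\item Observe $X_t$ and draw $j$ from $\nu_t(\cdot\mid X_t)$. Assign $j$ if $a(X_t,j)\le(T-t)b_t$, and reject otherwise.
\item Let $\hat\nu_t$ be the plan that includes these rejections. Let $a_t$ be the realized consumption and $\bar a_t=a(\hat\nu_t)\le b_t$ its conditional mean. If $t<T$, apply the \emph{centered rule}
\[
b_{t+1}=b_t-\frac{a_t-\bar a_t}{T-t}.
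\]
\end{enumerate}
We also consider the usual \emph{rollover rule}.
It uses the test $a(X_t,j)\le(T-t+1)b_t$ in Step 2 and the update $b_{t+1}=b_t-(a_t-b_t)/(T-t)$ in Step 3.
The two updates agree when $\bar a_t=b_t$, which is the situation analyzed by \citet{Xu}.

Under either rule, induction shows that $(T-t+1)b_t$ is nonnegative and at most the remaining capacity.
Hence the algorithm is feasible.
Under the centered rule, $b_t$ is a martingale.

\begin{definition}
The \emph{pseudo regret} of period $t$ is $g_t=R(b_t)-r(\nu_t)\in[0,2]$, and $G_T=\E\sum_{t\le T}g_t$.
\end{definition}
Exact re-solving with known rewards has $G_T=0$, however it breaks ties.

\subsection{Benchmarks}
Let $\OFF_n$ be the largest total mean reward of a fractional assignment of $X_1,\ldots,X_n$ with capacity $nb$.
Define
\[
H_n=nR(b)-\E\,\OFF_n,\qquad h_n=H_n/n.
\]
If $\mathrm{TR}$ is the expected total reward of a policy, its regrets against the two benchmarks are
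\[
\Reg_T=TR(b)-\mathrm{TR},\qquad \Reg_T^{\rm off}=\E\,\OFF_T-\mathrm{TR}=\Reg_T-H_T.
\]
Every feasible policy has $\Reg_T\ge H_T$, since its assignments are feasible in hindsight.

\begin{proposition}
\label{prop:dual}
For $\beta\ge0$ we have $0\le R(\beta)\le f(\beta)\le1$, and $R(\beta)=f(\beta)$ if $\beta\ge b/2$.
Moreover,
\begin{equation}
\label{eq:hn}
h_n=f(b)-\frac1n\,\E\min\Big(nD_b+\sum_{i\le n}\zeta_i\Big),
\end{equation}
and $h_n$ is nonincreasing with values in $[0,1]$.
\end{proposition}
\begin{proof}
The inequalities follow from weak duality and $D_\beta(0)\le1$.
The pairs $(r(\nu),a(\nu))$ form a compact convex set, and always rejecting is a Slater point when $\beta>0$.
In that case $R(\beta)=\min_{p\ge0}D_\beta(p)$.
Every minimizer has $p\cdot\beta\le1$, so it lies in $P$ if $\beta\ge b/2$.
The same argument for the empirical distribution gives \eqref{eq:hn}.

Jensen's inequality gives $h_n\ge0$, and $\OFF_n\ge0$ gives $h_n\le1$.
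An average of $n+1$ terms is the mean of its leave-one-out averages, and the minimum is concave.
Hence $h_{n+1}\le h_n$, as in \citet{MMW}.
\end{proof}

Call period $t$ \emph{regular} if $b_t\ge b/2$ and $T-t\ge2L$.
In such a period $\hat\nu_t=\nu_t$ and $f(b_t)=R(b_t)$.

\begin{lemma}
\label{lem:regular}
Under either rule, the expected number of irregular periods is at most $CKL\ln T$.
\end{lemma}

\section{The Cost of Capacity Deviations}
\label{sec:dev}

Define
\[
\delta_t=f(b)-\E f(b_t),\qquad \hat g_t=f(b_t)-r(\hat\nu_t)\in[0,2],\qquad v_t=\sum_{u<t}\frac1{(T-u)^2}.
\]
We always have $\delta_t\le1$. Under the centered rule, $\delta_t\ge0$ by Jensen's inequality.
This section shows that $\delta_t$ is close to $h_n$ for $n$ close to $1/v_t$.

\subsection{A soft minimum over prices}
For a temperature $\tau>0$ and a continuous function $F$ on $P$, let
\[
S(F)=-\tau\ln\int_Pe^{-F(p)/\tau}\,dp,
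\]
where $dp$ is the uniform probability measure on $P$.
Write $\mu_F(\cdot)$ and $\Var_F(\cdot)$ for the mean and variance under the Gibbs measure, whose density is proportional to $e^{-F/\tau}$.
The map $S$ is nondecreasing and commutes with adding constants.
In particular, $\min F\le S(F)\le\max F$.

\begin{lemma}
\label{lem:soft}
Let $F,Y,Z$ be continuous on $P$, and let $\rho=\osc(Z)/\tau$.
\begin{itemize}
\item[(i)] $e^{-\rho}\Var_F(Y)\le\Var_{F+Z}(Y)\le e^{\rho}\Var_F(Y)$.
\item[(ii)] $S$ is concave, and for some $c_1,c_2\in[e^{-\rho},e^\rho]$,
\[
S(F+Z)=S(F)+\mu_F(Z)-\frac{c_1}{2\tau}\Var_F(Z),\qquad
\mu_{F+Z}(Z)=\mu_F(Z)-\frac{c_2}{\tau}\Var_F(Z).
\]
\item[(iii)] If $F$ is convex and $0<\epsilon\le1$, then
\[
S(F)\le(1-\epsilon)\min F+S(\epsilon F)+K\tau\ln(1/\epsilon),\qquad \mu_F(F)\le\min F+K\tau.
\]
\end{itemize}
\end{lemma}

For the rest of this section, fix $\eta\in(0,1/2]$, $\theta\in[1-\eta,1]$ and $\tau=4L/\eta^3$.
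Let $\zeta_1,\zeta_2,\ldots$ be the noises of \emph{fictitious customers}, independent of everything else.
For a fixed $F$ and an integer $m\ge0$, put
\[
\Psi_m(F)=\E\,S\Big(F+\theta\sum_{i\le m}\zeta_i\Big).
\]
Extend $\Psi_m$ to real $m\ge0$ by linear interpolation.
By concavity, $\Psi_m(F)\le\Psi_0(F)=S(F)$.

Given $F$ and $m$, let $\mu$ be the random Gibbs measure of $F+\theta\sum_{i\le\lfloor m\rfloor}\zeta_i$.
For a random continuous function $Z$ independent of the fictitious customers, let $V(Z)=\E\Var_\mu(Z)$.
Let $Q=V(\zeta)$, where $\zeta$ is the noise of a fresh customer.
The next lemma describes the effect of exchanging fictitious customers for another noise.

\begin{lemma}
\label{lem:exchange}
Suppose that $\E Z(p)=0$ for all $p$ and $\osc Z\le4L/\eta$. If $m'\ge0$ and $0\le m-m'\le2/\eta^2$, then
\[
2\tau\big[\E\Psi_{m'}(F+Z)-\Psi_m(F)\big]=(1+O(\eta))(m-m')Q-(1+O(\eta))V(Z).
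\]
Moreover, $\E\mu(\theta\zeta_i)\ge-2Q/\tau$ for each $i\le\lfloor m\rfloor$.
\end{lemma}

\subsection{Consumption noise and customer noise}

\begin{proposition}
\label{prop:match}
Let $n\ge1$, $m\in[0,n]$, $\kappa\in[1-\eta,1]$ and $\beta\ge0$.
Define $V$ and $Q$ from $m$ and $F=n[(1-\kappa)D_b+\kappa D_\beta]$.
Let $\nu$ be a plan with $a(\nu)\le\beta$.
Draw $(X,j)$ from $\lambda$ and $\nu$, and put $\xi(p)=p\cdot(a(X,j)-a(\nu))$. Then
\[
|V(\xi)-Q|\le5\eta Q+4\eta^2\tau\Big(\frac{K\tau}{n}+\psi\Big),\qquad
\psi=\frac{f((1-\kappa)b+\kappa\beta)-(1-\kappa)f(b)}{\kappa}-r(\nu).
\]
\end{proposition}
\begin{proof}
By concavity, $\psi\ge f(\beta)-r(\nu)\ge0$.
The reduced cost of the assignment is
\[
\Delta(p)=\phi_p(X)-r(X,j)+p\cdot a(X,j),
\]
which lies in $[0,4L]$ for $p\in P$. Its mean satisfies
\begin{equation}
\label{eq:redcost}
0\le\bar\Delta(p)=D_\beta(p)-r(\nu)-p\cdot(\beta-a(\nu))\le D_\beta(p)-r(\nu).
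\end{equation}
If $\zeta$ is the noise of this same customer $X$, then
\begin{equation}
\label{eq:identity}
\xi=-\zeta+(\Delta-\bar\Delta)+\big(r(X,j)-r(\nu)\big).
\end{equation}
The last term is constant in $p$, and $\sqrt V$ is a seminorm that vanishes on such terms.
Hence $|\sqrt{V(\xi)}-\sqrt Q|\le\sqrt{V(\Delta-\bar\Delta)}$.
Since $\E\Delta(p)^2\le4L\bar\Delta(p)$ for each $p$, we have $V(\Delta-\bar\Delta)\le4L\,\E\mu(\bar\Delta)$. Therefore
\begin{equation}
\label{eq:VQ}
|V(\xi)-Q|\le\eta Q+(1+1/\eta)V(\Delta-\bar\Delta)\le\eta Q+2\eta^2\tau\,\E\mu(\bar\Delta).
\end{equation}

It remains to bound $\E\mu(\bar\Delta)$.
The function $\tilde F=F+\theta\sum_{i\le\lfloor m\rfloor}\zeta_i$ is convex, because the coefficient of $\bar\phi$ in it is $n-\theta\lfloor m\rfloor\ge0$.
Lemma~\ref{lem:soft}(iii) and Jensen's inequality give
\[
\E\mu(\tilde F)\le\E\min\tilde F+K\tau\le nf((1-\kappa)b+\kappa\beta)+K\tau.
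\]
The bound $D_b\ge f(b)$ and the last claim of Lemma~\ref{lem:exchange} give
\[
\E\mu(\tilde F)\ge n(1-\kappa)f(b)+n\kappa\,\E\mu(D_\beta)-2nQ/\tau.
\]
With \eqref{eq:redcost} and $\kappa\ge1/2$, these imply $\E\mu(\bar\Delta)\le\psi+2K\tau/n+4Q/\tau$.
Substitute this into \eqref{eq:VQ} and use $8\eta^2\le4\eta$.
\end{proof}

\subsection{Expected value of the re-solved program}

\begin{proposition}
\label{prop:compare}
There is an absolute constant $C_0\ge5$ with the following property.
Let $\eta\le1/(2C_0)$ and $t<T$, and let $n$ be an integer with $1\le n\le(T-t)/\eta$.
\begin{itemize}
\item[(i)] Under the centered rule, if $(1+C_0\eta)nv_t\le1$, then
\[
\delta_t\le h_n+\frac{CKL}{\eta^4n}+C\eta\sum_{u<t}\frac{\E\hat g_u}{T-u}.
\]
\item[(ii)] Under the centered rule, if $(1-C_0\eta)nv_t\ge1$, then
\[
\delta_t\ge h_n-\frac{CKL}{\eta^4n}-C\eta\sum_{u<t}\frac{\delta_u+\E\hat g_u}{T-u}.
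\]
\item[(iii)] Under the rollover rule, (i) holds with its middle term multiplied by $1+\ln\frac{T}{T-t}$.
\end{itemize}
These statements hold for any initial rate $b\ge0$, with $h_n$ defined by \eqref{eq:hn}.
\end{proposition}
\begin{proof}
\emph{One period.}
Fix $\kappa\in[1-\eta,1]$ and put $F^u=n[(1-\kappa)D_b+\kappa D_{b_u}]$.
For $u<t$, put $w_u=n/(T-u)\le1/\eta$.
Let $\xi_u$ and $\psi_u$ be as in Proposition~\ref{prop:match}, with $\beta=b_u$ and $\nu=\hat\nu_u$.
Under the centered rule, $F^{u+1}=F^u-\kappa w_u\xi_u$.
Under the rollover rule, $F^{u+1}$ is at least this function.

Let $\E_u$ denote expectation given the past and $\nu_u$. We have $\E_u\xi_u=0$ and $\osc\xi_u\le4L$.
If $0\le m'\le m\le n$ and $m-m'\le2w_u^2$, then Lemma~\ref{lem:exchange} and Proposition~\ref{prop:match} give
\begin{equation}
\label{eq:step}
\E_u\Psi_{m'}(F^u-\kappa w_u\xi_u)-\Psi_m(F^u)
=\frac{Q}{2\tau}\Big[m-m'-(1+O(\eta))w_u^2\Big]+O(\eta^2)\,w_u^2\Big(\frac{K\tau}{n}+\psi_u\Big).
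\end{equation}
Choose $C_0\ge5$ at least as large as the constant in this $O(\eta)$.
We have $\sum_{u<t}w_u^2=n^2v_t\le n/\eta$ and $\eta w_u^2\le n/(T-u)$.
So the expected absolute values of the last terms of \eqref{eq:step} sum to at most
\[
\mathcal E=C\eta K\tau+C\eta n\sum_{u<t}\frac{\E\psi_u}{T-u}.
\]
Write $\hat F=nD_b+\sum_{i\le n}\zeta_i$ and $S_0=S(\eta nD_b)$.
The function $\hat F$ is convex, and $\E\min\hat F=n(f(b)-h_n)$.

\emph{Proof of (i).}
Take $\kappa=1$ and $\theta=1-\eta$, so that $\psi_u=\hat g_u$.
Let $m_1=n$ and $m_{u+1}=m_u-(1+C_0\eta)w_u^2$.
The hypothesis gives $m_t\ge0$.
With $(m,m')=(m_u,m_{u+1})$, the square bracket in \eqref{eq:step} is nonnegative. Hence
\[
\Psi_n(F^1)\le\E\Psi_{m_t}(F^t)+\mathcal E\le\E S(nD_{b_t})+\mathcal E.
\]
The left side equals $\E S(\eta nD_b+(1-\eta)\hat F)$, which is at least $S_0+(1-\eta)n(f(b)-h_n)$.
Applying Lemma~\ref{lem:soft}(iii) with $\epsilon=\eta$ to the right side, we obtain
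\begin{equation}
\label{eq:upper}
(1-\eta)n(\delta_t-h_n)\le\big[\E S(\eta nD_{b_t})-S_0\big]+K\tau\ln(1/\eta)+\mathcal E.
\end{equation}
Since $\E b_t=b$ and $S$ is concave, the bracket in \eqref{eq:upper} is at most zero.
Now (i) follows from $\tau\ln(1/\eta)\le4L/\eta^4$.

\emph{Proof of (ii).}
Take $\kappa=1-\eta$ and $\theta=1$.
Jensen's inequality gives $\E\psi_u\le f(b)-\E r(\hat\nu_u)=\delta_u+\E\hat g_u$.
Let $m_1=n$ and $m_{u+1}=\max\{0,m_u-(1-C_0\eta)w_u^2\}$.
The hypothesis gives $m_t=0$, and the square bracket in \eqref{eq:step} is now nonpositive. Hence
\[
S_0+(1-\eta)n\,\E f(b_t)\le\E S(F^t)\le\Psi_n(F^1)+\mathcal E=\E S(\hat F)+\mathcal E.
\]
By Lemma~\ref{lem:soft}(iii), and because $\E S(\eta\hat F)\le S_0$,
\[
\E S(\hat F)\le(1-\eta)n(f(b)-h_n)+S_0+K\tau\ln(1/\eta).
\]
The terms $S_0$ cancel, and (ii) follows.

\emph{Proof of (iii).}
Since $\Psi_m$ is nondecreasing in its argument, \eqref{eq:upper} still holds.
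Let $\mu'$ be the Gibbs measure of $\eta nD_{b_u}$.
By \eqref{eq:redcost}, $p\cdot(b_u-\bar a_u)\le D_{b_u}(p)-r(\hat\nu_u)$.
Parts (ii) and (iii) of Lemma~\ref{lem:soft} then give
\[
\E_uS(\eta nD_{b_{u+1}})-S(\eta nD_{b_u})
\le\frac{\eta n\,[\mu'(D_{b_u})-r(\hat\nu_u)]}{T-u}\le\frac{K\tau+\eta n\hat g_u}{T-u}.
\]
Summing over $u<t$ and using $\sum_{u<t}1/(T-u)\le\ln\frac T{T-t}$ bounds the bracket in \eqref{eq:upper}.
This proves (iii). No step used the value of $b$.
\end{proof}

\section{Regret of the Re-Solving Algorithm}
\label{sec:regret}

We can now state the main result. Recall $\HH_T$ from \eqref{eq:H}.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that the following hold for every instance, every learner, every $T\ge2$ and every $\eta\in(0,1]$.
\begin{itemize}
\item[(a)] Under the centered rule,
\[
\big|\Reg_T-(G_T+\HH_T)\big|\le\eta\,(G_T+\HH_T)+C\eta^{-4}KL\ln T.
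\]
\item[(b)] Under the centered rule,
\[
\big|\Reg_T^{\rm off}-(G_T+\HH_T-H_T)\big|\le\eta\,(G_T+\HH_T-H_T)+C\eta^{-4}KL\ln T.
\]
\item[(c)] Under the rollover rule, $\Reg_T\le(1+\eta)(G_T+\HH_T)+C\eta^{-4}KL\ln^2T$.
\end{itemize}
\end{theorem}

Since $h_n$ is nonincreasing,
\begin{equation}
\label{eq:sandwich}
\frac14\sum_{n\le T}\frac{H_n}{n}\le\HH_T\le2\sum_{n\le T}\frac{H_n}{n}.
\end{equation}
So, for a learner with polylogarithmic $G_T$, either rule has polylogarithmic $\Reg_T$ if and only if $H_n$ grows at most polylogarithmically.
If $H_n$ grows faster, no policy has polylogarithmic $\Reg_T$.
This necessary and sufficient condition replaces Assumption~1 of \citet{Xu}.

\subsection{Splitting the regret}
\begin{proposition}
\label{prop:split}
$\Reg_T=\sum_t(\delta_t+\E\hat g_t)$ and $|\sum_t\E\hat g_t-G_T|\le CKL\ln T$.
\end{proposition}
\begin{proof}
Period $t$ earns $\E r(\hat\nu_t)=R(b)-\delta_t-\E\hat g_t$.
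Both $g_t$ and $\hat g_t$ lie in $[0,2]$, and they agree in regular periods. Apply Lemma~\ref{lem:regular}.
\end{proof}

For part (b), we need to know that subtracting $H_T$ does not cancel most of $\HH_T$.

\begin{lemma}
\label{lem:scale}
$\HH_T\ge\frac54H_T-CKL\ln T$.
\end{lemma}

\subsection{Summing the deviations}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to treat $\eta$ below an absolute constant and to obtain relative error $C\eta$, since $\eta$ can then be rescaled.
Put $c=1-C_0\eta\ge1/2$ and $N(s)=sT/(T-s)$ for $0\le s<T$.
Then $N(0)=0$, $N'\ge1$ and $N(cs)\le cN(s)$.
For $s=T-t\ge1$, comparison with an integral gives
\begin{equation}
\label{eq:vt}
\frac1{s+1}-\frac1T\le v_t\le\frac1s-\frac1T=\frac1{N(s)}.
\end{equation}
The function $q(s)=h_{\lceil N(s)\rceil}$ is nonincreasing on $(0,T)$, with values in $[0,1]$.
The substitution $y=N(s)$ gives
\[
I:=\int_0^Tq(s)\,ds=\sum_{n\ge1}\frac{T^2h_n}{(T+n-1)(T+n)},\qquad\text{so}\quad |I-\HH_T|\le1.
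\]

\emph{Upper bound.}
For $s=T-t\ge4$, take $n=\lfloor N(cs)\rfloor$.
Then $s/4\le n\le cs/(1-c)\le s/\eta$, and $nv_t\le c$ by \eqref{eq:vt}.
So Proposition~\ref{prop:compare}(i) applies.
Since $n\ge N(cs-1)$, we have $h_n\le q(cs-1)$, and $\sum_{s=4}^{T-1}q(cs-1)\le I/c$.
The last four periods contribute at most $4$ to $\sum_t\delta_t$.

\emph{Lower bound.}
For $1\le s\le c^2T-1$, put $y=(s+1)/c\le cT$ and take $n=\lceil N(y)\rceil$.
Then $s\le n\le1+y/(1-c)\le5s/(C_0\eta)\le s/\eta$.
Also $cnv_t\ge N(s+1)v_t\ge1$ by \eqref{eq:vt}.
So Proposition~\ref{prop:compare}(ii) applies, with $h_n=q((s+1)/c)$.
By monotonicity, these values sum to at least
\[
c\int_0^{cT}q-2\ge c^2I-2.
\]
The other periods have $\delta_t\ge0$.

\emph{Error terms.}
In both bounds $n\ge s/4$, so the terms $CKL/(\eta^4n)$ sum to at most $C\eta^{-4}KL\ln T$.
Each period $u$ appears in at most $T-u$ of the sums over $u<t$.
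Hence those sums contribute at most $C\eta\sum_u(\delta_u+\E\hat g_u)=C\eta\,\Reg_T$.
With Proposition~\ref{prop:split},
\[
|\Reg_T-G_T-\HH_T|\le C\eta(\HH_T+\Reg_T)+C\eta^{-4}KL\ln T.
\]
For small $\eta$, this implies $\Reg_T\le3(G_T+\HH_T)+C\eta^{-4}KL\ln T$.
Substituting back proves (a).

Lemma~\ref{lem:scale} gives $G_T+\HH_T\le5(G_T+\HH_T-H_T)+CKL\ln T$, so (b) follows from (a).

For (c), repeat the upper bound with Proposition~\ref{prop:compare}(iii).
The sums over $u<t$ contribute at most $C\eta\sum_u\E\hat g_u$, and the other error term gains a factor of at most $1+\ln T$.
\end{proof}

When $H_n$ grows like a power, re-solving loses a fixed multiple of the clairvoyant's loss. The multiple depends only on the exponent.

\begin{corollary}
\label{cor:power}
Fix an instance with $H_n\sim\sigma n^\alpha$, where $\sigma>0$ and $0<\alpha<1$.
If $G_T=o(T^\alpha)$, then under the centered rule
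\[
\lim_{T\to\infty}\frac{\Reg_T}{H_T}=\frac{\pi(1-\alpha)}{\sin(\pi\alpha)}.
\]
The same holds under the rollover rule if $G_T=0$ and every minimizer of $D_b$ is strictly positive.
\end{corollary}
\begin{proof}
We have $\HH_T/H_T\to\int_0^\infty x^{\alpha-1}(1+x)^{-2}dx=\Gamma(\alpha)\Gamma(2-\alpha)$, which is the stated constant.
Apply Theorem~\ref{thm:main}(a), letting $T\to\infty$ and then $\eta\to0$.

For the second claim, compactness of $P$ gives an $\epsilon\le1/2$ such that all minimizers of $D_\beta$ are strictly positive when $\|\beta-b\|_\infty\le\epsilon$.
Every optimal plan then has $a(\nu)=\beta$.
So, with the same plans, the two rules agree until $b_t$ leaves this neighborhood or $T-t<2L$.
By Kolmogorov's inequality, the centered process leaves by period $t$ with probability at most $KL^2v_t/\epsilon^2$.
The two regrets therefore differ by $O(\ln T)$.
\end{proof}

\section{Applications}
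\label{sec:app}

We return to bilinear rewards $r(x,j)=x^\top Ay_j$, with $y_0=0$.
Assume that $\|x\|,\|y_j\|,\|A\|_F\le1$ and that the reward noise lies in $[-1,1]$.
Let $d$ be the number of entries of $A$, and let $z(x,j)\in\R^d$ list the entries of $xy_j^\top$.
Let $z_t$ be the vector used in period $t$, and let $M_t=I_d+\sum_{u<t}z_uz_u^\top$.

The \emph{UCB learner} computes the ridge estimate $\hat r_t$ with design matrix $M_t$, and the widths
\[
W_t(x,j)=\varrho\,\|z(x,j)\|_{M_t^{-1}},\qquad\varrho=1+\sqrt{2\ln T+d\ln(1+T)}.
\]
It chooses a plan that maximizes the expectation of $\tilde r_t=\hat r_t+W_t$ subject to $a(\nu)\le b_t$.

\begin{lemma}
\label{lem:ucb}
The UCB learner satisfies the following.
\begin{itemize}
\item[(i)] If $\lambda$ has finite support, then $G_T=O(\ln^2T)$.
\item[(ii)] Suppose that $\lambda$ is log-concave and consumption does not depend on the customer. Suppose also that $r(X,j)-r(X,j')$ has standard deviation at least $\gamma>0$ for all $j\ne j'$. Then
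\[
G_T\le C\big(J^2d^4\,T\ln^4T/\gamma\big)^{1/3}+CKL\ln T.
\]
\item[(iii)] In (ii), suppose further that $\E[zz^\top]$ is nonsingular under the optimal plan for $b$. Then $G_T=O(\ln^2T)$ under the centered rule.
\end{itemize}
\end{lemma}

\subsection{Finitely many customer types}
\begin{corollary}
\label{cor:finite}
Fix an instance with finitely many types, and use the UCB learner.
Let $P^*$ be the set of minimizers of $D_b$.
\begin{itemize}
\item[(i)] If $\phi_p(X)-\phi_{p'}(X)$ is almost surely constant for all $p,p'\in P^*$, then $\Reg_T=O(\ln^2T)$ under either rule. This includes every instance with a unique dual solution, positive or not.
\item[(ii)] Otherwise $H_n\sim\sigma\sqrt n$ for some $\sigma>0$. Under the centered rule, $\Reg_T\sim\frac\pi2\sigma\sqrt T$ and $\Reg_T^{\rm off}\sim(\frac\pi2-1)\sigma\sqrt T$.
\end{itemize}
\end{corollary}
\begin{proof}
We use the usual expansion of a sample-average optimum \citep{Shapiro}.
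Divide $P$ into finitely many polytopes on which $p\mapsto\phi_p(x)$ is affine for every type $x$.
The minimum in \eqref{eq:hn} is attained at one of their vertices.
By Hoeffding's inequality, that vertex lies in $P^*$ except with exponentially small probability.
Hence $H_n=-\E\min_{p\in P^*}\sum_{i\le n}\zeta_i(p)$, up to an exponentially small error.

In case (i), each $\zeta_i$ is constant on $P^*$ and has mean zero, so $\HH_T=O(1)$.
In case (ii), the central limit theorem for the type counts and uniform integrability give $H_n/\sqrt n\to\sigma$.
Here $\sigma$ is the expected maximum over $P^*$ of a centered Gaussian process with the covariance of $\zeta$.
Some increment of this process has positive variance, so $\sigma>0$.
Now apply Lemma~\ref{lem:ucb}(i), Theorem~\ref{thm:main} and Corollary~\ref{cor:power}.
\end{proof}

\subsection{Log-concave customers}
A distribution on a Euclidean space is log-concave if it has a log-concave density on the affine hull of its support.
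Examples are uniform and truncated Gaussian distributions on convex bodies.
The next theorem covers all convex rewards, and in particular bilinear ones.

\begin{theorem}
\label{thm:lc}
Suppose that $\lambda$ is log-concave, each $r(\cdot,j)$ is convex on its support, and consumption does not depend on the customer.
Then $H_n\le84K$ for all $n$. Under either rule, every learner has
\[
\Reg_T\le C\,(G_T+KL\ln T).
\]
\end{theorem}

The order $\ln T$ cannot be improved by any policy, even for one resource and uniform valuations \citep{Bray}.
With the UCB learner, the regret is $\widetilde O(T^{1/3})$ under the conditions of Lemma~\ref{lem:ucb}(ii), and $O(\ln^2T)$ under those of Lemma~\ref{lem:ucb}(iii).

\begin{proof}
Fix any $\beta\ge0$ and a minimizer $p^*$ of $D_\beta$ on $P$.

\emph{A variance inequality.}
Let $p\in P$ and $p^\circ=(p+p^*)/2$. Put $U=e^{-\phi_p(X)/2}$ and $U_*=e^{-\phi_{p^*}(X)/2}$.
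The hypotheses make $\phi_p(x)$ jointly convex in $(x,p)$.
Marginals of log-concave functions are log-concave \citep{Prekopa}, so $p\mapsto\E e^{-\phi_p(X)}$ is log-concave.
Thus $\E e^{-\phi_{p^\circ}(X)}\ge\sqrt{\E U^2\,\E U_*^2}$.

We have $D_\beta(p^\circ)\ge f(\beta)$ and $0\le\phi_{p^\circ}\le(\phi_p+\phi_{p^*})/2$. Since $e^{-y}$ is $1$-Lipschitz for $y\ge0$,
\begin{align*}
\frac{D_\beta(p)-f(\beta)}2&\ge\E\Big[\frac{\phi_p(X)+\phi_{p^*}(X)}2-\phi_{p^\circ}(X)\Big]
\ge\sqrt{\E U^2\,\E U_*^2}-\E[UU_*]\\
&\ge\frac12\Big(\E U^2\,\E U_*^2-\E[UU_*]^2\Big)=\frac14\,\E(UU_*'-U'U_*)^2.
\end{align*}
Here primes refer to an independent copy $X'$, and the third inequality uses $U,U_*\le1$.
The logarithms of $UU_*'$ and $U'U_*$ lie in $[-1,0]$.
They differ by $(Y-Y')/2$, where $Y=\zeta(p)-\zeta(p^*)$.
So the last expression is at least $\E(Y-Y')^2/(16e^2)=\E Y^2/(8e^2)$. Since $4e^2\le30$,
\begin{equation}
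\label{eq:bern}
\E\big(\zeta(p)-\zeta(p^*)\big)^2\le30\,\big(D_\beta(p)-f(\beta)\big).
\end{equation}

\emph{The hindsight gap.}
Let $\bar\Phi=n(D_\beta-f(\beta))$ and $\Phi=\bar\Phi+\sum_{i\le n}(\zeta_i-\zeta_i(p^*))$.
Then $\Phi$ is convex with mean $\bar\Phi$. Use the temperature $\tau=60$.
The bound $e^{y}\le1+y+y^2$ for $|y|\le1$ and \eqref{eq:bern} give $\E e^{-\Phi(p)/60}\le e^{-\bar\Phi(p)/120}$.
By Jensen's inequality, $\E S(\Phi)\ge S(\bar\Phi/2)$.
On the other hand, Lemma~\ref{lem:soft}(iii) and the concavity of $S$ give
\[
\E S(\Phi)\le\tfrac12\E\min\Phi+S(\bar\Phi/2)+60K\ln2.
\]
Hence $-\E\min\Phi\le120K\ln2\le84K$.
By \eqref{eq:hn}, this says that $nh_n\le84K$ for every initial rate $\beta$.

\emph{The regret.}
For the centered rule, apply Theorem~\ref{thm:main}(a) and \eqref{eq:sandwich}.

For the rollover rule, let $s=T-t\ge4$ and $t_0=\max\{1,t-s\}$.
Given the past, the process from $t_0$ on is the same algorithm with initial rate $b_{t_0}$ and horizon at most $2s+1$.
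Proposition~\ref{prop:compare}(iii), with $\eta=1/(2C_0)$ and $n=\lfloor s/2\rfloor$, gives
\[
\delta_t-\delta_{t_0}\le\frac{CKL}{s}+C\sum_{t_0\le u<t}\frac{\E\hat g_u}{T-u}.
\]
Repeat this with $t_0$ in place of $t$ until period $1$ is reached.
The value of $s$ doubles at each repetition, so $\delta_t\le CKL/s+C\sum_{u<t}\E\hat g_u/(T-u)$.
Sum over $t$ and use Proposition~\ref{prop:split}.
\end{proof}

\section{Concluding Remarks}
\label{sec:con}

When consumption is known, the regret of centered re-solving is the learner's pseudo regret plus a weighted sum of offline gaps, up to a small relative error and a logarithmic term.
At this accuracy, conditions such as non-degeneracy and dual uniqueness affect the cost of pacing only through those gaps.
For log-concave customers with convex rewards and a fixed bill of materials, the gaps are bounded by a multiple of the number of resources.

Three limits remain.
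First, the additive term does not distinguish constant regret from logarithmic regret.
Second, for the rollover rule we prove a matching lower bound only in the setting of Corollary~\ref{cor:power}.
Third, the customer distribution is known, and the identity \eqref{eq:identity} needs consumption to be known before the assignment.
Consumption that is revealed afterwards adds a noise that $H_n$ does not measure.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Fix a resource $k$ and a period $u$ with $T-u\ge2L$.
Under either rule, $b_{k,u+1}\ge b_{ku}-(a_{ku}-\bar a_{ku})/(T-u)$.
If $b_{ku}>2$, then $b_{k,u+1}>1$.
Otherwise the conditional variance of $a_{ku}$ is at most $L\bar a_{ku}\le2L$.
The function $(1-y)_+^2$ is nonincreasing with a $2$-Lipschitz derivative, so in both cases
\[
\E_u(1-b_{k,u+1})_+^2\le(1-b_{ku})_+^2+\frac{2L}{(T-u)^2}.
\]
For $T-t\ge2L$, Markov's inequality now gives $\Pr(b_{kt}<1/2)\le8Lv_t\le8L/(T-t)$.
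Sum over $k$ and $t$, and add at most $2L+1$ final periods.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:soft}]
The density of $\mu_{F+Z}$ with respect to $\mu_F$ lies in $[e^{-\rho},e^\rho]$.
Since $\Var_F(Y)=\min_{y\in\R}\mu_F((Y-y)^2)$, this gives (i).

The first two derivatives of $s\mapsto S(F+sZ)$ are $\mu_{F+sZ}(Z)$ and $-\Var_{F+sZ}(Z)/\tau$.
Taylor's theorem and (i) give (ii).

For (iii), let $p_0$ minimize $F$, and restrict the integral to $(1-\epsilon)p_0+\epsilon P\subseteq P$. By convexity,
\[
\int_Pe^{-F/\tau}dp\ge\epsilon^Ke^{-(1-\epsilon)F(p_0)/\tau}\int_Pe^{-\epsilon F/\tau}dp.
\]
This is the first inequality of (iii), and it is an equality at $\epsilon=1$.
So the derivative of $(1-\epsilon)\min F+S(\epsilon F)+K\tau\ln(1/\epsilon)$ at $\epsilon=1$ is at most zero.
That derivative is $-\min F+\mu_F(F)-K\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
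Let $F_k=F+\theta\sum_{i\le k}\zeta_i$, and consider integers $k$ with $\lfloor m'\rfloor\le k\le\lceil m\rceil$.
We have $\osc(F_k-F_{\lfloor m\rfloor})\le2(2\eta^{-2}+1)\le2\eta\tau$.
By Lemma~\ref{lem:soft}(i),
\[
\E\Var_{F_k}(\zeta_{k+1})=\E\Var_{F_k}(\zeta)=(1+O(\eta))Q,\qquad\E\Var_{F_k}(Z)=(1+O(\eta))V(Z).
\]
Both $\theta\zeta_{k+1}$ and $Z$ are centered and independent of $F_k$, with oscillation at most $\eta^2\tau$.
So the first-order terms in Lemma~\ref{lem:soft}(ii) have mean zero, and
\[
\Psi_k(F)-\Psi_{k+1}(F)=(1+O(\eta))\frac{Q}{2\tau},\qquad
\Psi_k(F)-\E\Psi_k(F+Z)=(1+O(\eta))\frac{V(Z)}{2\tau}.
\]
By linear interpolation, the first identity evaluates $\Psi_{m'}(F)-\Psi_m(F)$, and the second evaluates $\Psi_{m'}(F)-\E\Psi_{m'}(F+Z)$.
Subtracting proves the first claim.

For the second claim, let $F'=F_{\lfloor m\rfloor}-\theta\zeta_i$, which is independent of $\zeta_i$.
Parts (ii) and (i) of Lemma~\ref{lem:soft} give
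\[
\E\mu(\theta\zeta_i)\ge-\frac{e^{2/\tau}}\tau\,\E\Var_{F'}(\zeta_i)=-\frac{e^{2/\tau}}\tau\,\E\Var_{F'}(\zeta)\ge-\frac{e^{4/\tau}}\tau\,Q.
\]
Since $\tau\ge32$, we have $e^{4/\tau}\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $\eta$ be a small absolute constant, and take $\theta=1$ and $\tau=4L/\eta^3$.
Fix $n\le T$, and let $\omega=\sqrt{(1-C_1\eta)n/T}$.
Let $\zeta_1',\ldots,\zeta_T'$ be further independent copies of $\zeta$.

Start from $F=nD_b$ and $m=n$. At step $i=1,\ldots,T$, add $\omega\zeta_i'$ to $F$ and lower $m$ by $n/T$.
Here $V(\omega\zeta_i')=\omega^2Q$.
By Lemma~\ref{lem:exchange}, no step decreases the expectation of $\Psi_m(F)$ if the absolute constant $C_1$ is large enough. Hence
\[
n(f(b)-h_n)\le\Psi_n(nD_b)\le\E S\Big(nD_b+\omega\sum_{i\le T}\zeta_i'\Big).
\]
Suppose that $\omega T\ge n$. Since $D_b\ge f(b)$, the argument of $S$ is at most $nf(b)+\Phi$, where
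\[
\Phi=\omega\Big[T(D_b-f(b))+\sum_{i\le T}\zeta_i'\Big].
\]
This function is convex, with $\osc\Phi\le3T$ and $\E\min\Phi=-\omega H_T$.
Lemma~\ref{lem:soft}(iii) with $\epsilon=1/T$ gives $S(\Phi)\le\min\Phi+3+K\tau\ln T$. Therefore
\[
h_n\ge\sqrt{(1-C_1\eta)T/n}\;h_T-\frac{3+K\tau\ln T}{n}.
\]
If $\omega T<n$, the square root is less than one, and the same inequality follows from $h_n\ge h_T$.

Multiply by $T^2/(T+n)^2$ and sum over $\eta T\le n\le T$. For $T\ge1/\eta$, this gives
\[
\HH_T\ge\sqrt{1-C_1\eta}\;H_T\int_{2\eta}^1\frac{dx}{\sqrt x\,(1+x)^2}-\frac{3+K\tau\ln T}{\eta}.
\]
The integral over $(0,1)$ equals $\frac12+\frac\pi4>\frac54$, so a small enough $\eta$ proves the claim.
For $T<1/\eta$, the claim follows from $H_T\le T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ucb}]
By Theorem~2 of \citet{APS}, with probability at least $1-1/T$ we have $r\le\tilde r_t\le r+2W_t$ for all $t$.
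By their Lemma~11,
\[
\sum_t\varrho^2\|z_t\|^2_{M_t^{-1}}\le\Sigma:=2\varrho^2d\ln(1+T)\le Cd^2\ln^2T.
\]
Call period $t$ \emph{good} if it is regular and its confidence bounds hold. This is determined by the past.
By Lemma~\ref{lem:regular}, the other periods contribute at most $CKL\ln T$ to $G_T$.
Let $\bar w_t$ be the mean of $W_t^2$ under $\hat\nu_t$. Then $\E\sum_t\bar w_t\le\Sigma$.

(i) Write the LP in equality form, with a nonnegative variable for each type--product pair and each slack.
In a good period, let $x_t$ and $x_t^*$ be the optimistic and a true optimal solution for the rate $b_t$.
Every vector in the kernel of the constraint matrix is a sum of kernel vectors of minimal support whose signs conform to its own \citep{Rock}.
Write $x_t-x_t^*=\sum_l\chi_l$ in this way.

Both $x_t^*+\chi_l$ and $x_t-\chi_l$ are feasible, so $r\cdot\chi_l\le0\le\tilde r_t\cdot\chi_l$.
Thus $|r\cdot\chi_l|\le2W_t\cdot\chi_l^+$.
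Up to scaling, there are finitely many kernel vectors of minimal support.
So there is a $\gamma_0>0$, independent of $b_t$, such that $|r\cdot\chi_l|$ is zero or at least $\gamma_0\|\chi_l\|_1$.
By the Cauchy--Schwarz inequality,
\[
|r\cdot\chi_l|\le\frac{4(W_t\cdot\chi_l^+)^2}{\gamma_0\|\chi_l\|_1}\le\frac4{\gamma_0}\,W_t^2\cdot\chi_l^+.
\]
Since $\sum_l\chi_l^+\le x_t$, we get $g_t\le4\bar w_t/\gamma_0$. Summing proves (i).

(ii) Linear images of log-concave vectors are log-concave.
A log-concave random variable with standard deviation at least $\gamma$ has density at most $1/\gamma$ \citep[Lemma~5.5]{LV}.
So, for all $p$ and $\epsilon>0$, the probability that two of the values $r(X,j)-p\cdot a(X,j)$ lie within $\epsilon$ of each other is at most $2J^2\epsilon/\gamma$.
We call this the margin bound.

In a good period, let $p_t$ be an optimal price vector for the optimistic LP.
Let $\Delta$ be the true reduced cost of the assignment at $p_t$.
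By complementary slackness, $p_t\cdot a(\nu_t)=p_t\cdot b_t$, and the assigned product maximizes $\tilde r_t-p_t\cdot a$.
The first fact and weak duality give $g_t\le\E_t\Delta$. The second gives $\Delta\le2W_t$.
Splitting at $\epsilon$ and using the margin bound,
\begin{equation}
\label{eq:margin}
g_t\le\frac{2J^2\epsilon^2}{\gamma}+\E_t\big[\Delta\mathbf 1_{\{\Delta>\epsilon\}}\big]\le\frac{2J^2\epsilon^2}{\gamma}+\frac{4\bar w_t}{\epsilon}.
\end{equation}
Sum over $t$ with $\epsilon=(\gamma\Sigma/(J^2T))^{1/3}$.

(iii) We combine the margin bound with a growing design matrix, as in \citet{GZ}.
Let $p^*$ minimize $D_b$. By the margin bound, the optimal plan assigns the almost surely unique maximizer of $r-p^*\cdot a$.
Let $4\varsigma>0$ be the least eigenvalue of its matrix $\E[zz^\top]$.

By the margin bound and Markov's inequality, there is an $\epsilon_0\in(0,1]$ such that any plan with $\bar\Delta(p^*)\le\epsilon_0$ disagrees with the optimal plan with probability at most $\varsigma$.
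Such a plan has $\E[zz^\top]\succeq3\varsigma I_d$.
In a regular period, \eqref{eq:redcost} gives $\bar\Delta(p^*)\le g_t+4\|b_t-b\|_\infty$.

With probability $1-O(1/T)$, all confidence bounds hold, and so do the following.
\begin{itemize}
\item $\|b_t-b\|_\infty\le\epsilon_0/8$ for all $t\le T/2$, by Kolmogorov's inequality.
\item $\sum_t\bar w_t\le2\Sigma+2\varrho^2\ln T$. This holds because $\exp\sum_{u\le t}(\frac12\E_uY_u-Y_u)$ is a supermartingale for $Y_u=\|z_u\|^2_{M_u^{-1}}\in[0,1]$.
\item $\|\sum_{u<t}(z_uz_u^\top-\E_uz_uz_u^\top)\|=O(\sqrt{t\ln T})$ for all $t$, by Azuma's inequality for each entry.
\end{itemize}
The complement of this event contributes $O(1)$ to $G_T$.

On this event, for large $T$, every period $t\le T/2$ is good.
By \eqref{eq:margin} with a small fixed $\epsilon$, only $O(\ln^2T)$ of these periods have $g_t>\epsilon_0/2$.
Hence $M_t\succeq\varsigma tI_d$ for $t_1\le t\le T/2$, where $t_1=O(\ln^2T)$.
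Since $M_t$ is nondecreasing, $M_t\succeq\frac13\varsigma tI_d$ for all $t\ge t_1$.
For good periods $t\ge t_1$, take $\epsilon=2\varrho\sqrt{3/(\varsigma t)}$, so that $\Delta\le\epsilon$.
The first inequality of \eqref{eq:margin} gives $g_t=O(\ln T/t)$, and summing proves (iii).
\end{proof}

\end{document}
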